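\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lay}{\mathcal{L}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cost}{\mathsf{C}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\shc}{shc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Communication Cost of an Exact Error Distribution\\ in Federated Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning (FL), quantization can be arranged so that the error on the average of $n$ clients follows a prescribed law exactly. The known explicit bound for doing so from the sum of the messages has an overhead of order $\sqrt n$ bits per client for general noise, and comes with no converse. We determine the optimal cost for scalar data up to a universal additive constant, for every unimodal noise density, every $n$ and every input range. The answer is an explicit $n$-client version of the layered entropy. It is attained by a homomorphic mechanism, and the converse covers all mechanisms. For Gaussian and Laplace noise, and other Gaussian scale mixtures, we determine the high-resolution cost up to an error smaller than any power of $1/n$.
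\end{abstract}

\section{INTRODUCTION}

The clients of a federated system \citep{mcmahan} compress their updates to save bandwidth, and the server often perturbs the aggregate to protect their privacy. Both operations add error. If the compression error can be given exactly the law that the application asks for, the second operation becomes unnecessary. \citet{hlld} showed that this is possible even with a \emph{homomorphic} mechanism, in which the server decodes from the sum of the messages, as secure aggregation requires \citep{bonawitz}. Their analysis bounds the communication from above, through a variational quantity that they estimate but do not evaluate. Two questions remain: \textit{(i) How many bits does a given noise law require with $n$ clients? (ii) Is anything lost by decoding from the sum?}

\textbf{Related work.} With one client the problem is well understood. Subtractive dithering \citep{roberts} produces uniform noise, and a random step size extends it to other laws \citep{wilson,agustsson}. \citet{hl} proved that the optimal high-resolution cost of a unimodal law is given by its layered entropy. \citet{ling} extended this to general densities and to vectors, within $\log e$ bits. \citet{kobus} use moment matching to lower the rate for Gaussian vectors, at the price of an approximate law. The monograph of \citet{li} surveys the area.

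With several clients, the usual approach is to simulate one channel per client and to decode the messages separately \citep{hasircioglu,shiu,rowan}. The closest work to ours is \citet{hlld}, which writes the target as a mixture of shifted and scaled Irwin--Hall laws. We keep their encoder and decoder and construct better mixtures. To our knowledge, their Theorems 1 and 2 remain the best general bound for homomorphic mechanisms, and no matching lower bound was known for general $n$.

\textbf{Contributions.} (1) We define an explicit functional $\Phi_n$ of a unimodal density and give a homomorphic mechanism of cost at most $\Phi_n+7$ bits per client. (2) We prove that every mechanism costs at least $\Phi_n-15$ bits. (3) For Gaussian scale mixtures we close the high-resolution gap to $O(n^{-K})$ for every $K$. In particular, for inputs in an interval of length $t\to\infty$, the optimal cost of $\mathcal N(0,\sigma^2)$ is
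\[
\log\frac{t}{\sigma\sqrt{12n}}+\frac{\log e}{10n}+O(n^{-2}).
\]
(4) We evaluate the cost of noise laws used in differential privacy, including discontinuous and bounded ones.

\textbf{Notation.} We write $\log$ for the binary logarithm, $\ln$ for the natural one, $\log^+=\max(\log,0)$ and $[n]=\{1,\dots,n\}$. Entropy is denoted by $\mathcal H$ and Lebesgue measure by $|\cdot|$. For an interval $I$, the interval $\theta I$ has the \emph{same midpoint} and length $\theta|I|$. Throughout, $U_1,\dots,U_n$ are independent and uniform on $(-1/2,1/2)$, with average $\Ub$, and $G$ is a standard Gaussian with density $\varphi$. The proofs are in the appendix.

\section{BACKGROUND, MOTIVATION}

\textbf{Quantized aggregation.} Client $i\in[n]$ holds $x_i\in[-t/2,t/2]$. All parties see a random variable $R$ that is independent of the data. Client $i$ sends a message $M_i=\mathscr E_i(x_i,R)$ from a countable set, and the server returns $Y=\mathscr D(M_1,\dots,M_n,R)$.

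\begin{definition}[Aggregate AINQ mechanism and its cost]
Following \citet{hlld}, we call such a scheme an additive independent noise quantization (AINQ) mechanism for $Q$ if $Y-n^{-1}\sum_ix_i\sim Q$ for all inputs. Its cost is $n^{-1}\mathcal H(M_1,\dots,M_n\mid R)$ when the inputs are independent and uniform on $[-t/2,t/2]$. The infimum of the cost over all AINQ mechanisms for $Q$ is denoted by $\cost_n(Q,t)$.
\end{definition}

A lower bound on $\cost_n$ also bounds the expected length per client of any prefix code, on the worst input. It applies to schemes with private randomness, since moving that randomness into $R$ cannot raise the conditional entropy. Our upper bounds all use the following scheme.

\begin{example}[Dithering with a common step; {\citealp[Proposition 3]{hlld}}]\label{ex:dither}
A \emph{decomposition} of $Q$ is a random pair $(W,B)$, independent of $\Ub$, with $W>0$ and $B+W\Ub\sim Q$. Let $R$ consist of $(W,B)$ and independent dithers $S_i$, uniform on $(-1/2,1/2)$, and set
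\[
M_i=\Big\lfloor \frac{x_i}{W}+S_i+\frac12\Big\rfloor,\qquad Y=B+\frac Wn\Big(\sum_iM_i-\sum_iS_i\Big).
\]
This is a homomorphic AINQ mechanism for $Q$. Given $R$, each message has at most $2+t/W$ possible values, so
\begin{equation}\label{eq:dither}
\cost_n(Q,t)\le\E\log(2+t/W).
\end{equation}
On every input, the expected length of a binary encoding exceeds the right side by less than one bit.
\end{example}

\textbf{The known bound.} Let $P$ be the law of $\sigma\sqrt{12n}\,\Ub$, with density $f$. Theorem 1 of \citet{hlld} bounds the communication by
\[
\log t-\sup\E\log W+O\big(\sqrt n\,\E_{Z\sim Q}|Z|/t\big)+1,
\]
where the supremum is over decompositions. In their notation it equals $h_{\mathrm M}(Q\Vert P)+\log(\sigma\sqrt{12n})$, with $h_{\mathrm M}$ the relative mixture entropy. Their Theorem 2 estimates $h_{\mathrm M}$ when $Q$ has a symmetric, differentiable, unimodal density $g$. The estimate contains the term
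\[
(1-\lambda)\,\sigma\sqrt{12n}\,f(0)\sim(1-\lambda)\sqrt{6n/\pi},
\]
where $\lambda$ satisfies $g\ge\lambda f$. Hence $1-\lambda$ is at least the total variation distance between $P$ and $Q$. The term is of order $\sqrt n$ for each fixed non-Gaussian target. For the Gaussian, and for its scale mixtures if one first conditions on the scale, it is at least of order $n^{-1/2}$. Sections \ref{sec:layered} and \ref{sec:gauss} remove these two losses.

\section{LAYERED AGGREGATE MECHANISM}\label{sec:layered}

\subsection{Effective Width of a Layer}

Let $Q$ have a density $g$ that is unimodal, meaning nondecreasing up to some point and nonincreasing after it. We do not assume symmetry, continuity or boundedness. After changing $g$ at countably many points, each \emph{layer} $\lay_h=\{x:g(x)>h\}$, $h>0$, is a bounded open interval or is empty. Its width $L(h)=|\lay_h|$ is a probability density in $h$. Let $H$ be a random level with this density.

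\begin{definition}[Effective width]
For a nonempty layer $\lay_h$ and an integer $k\ge1$, let $D_k(h)$ be the length of the longest open interval that is contained in $\lay_{2^{1-k}h}$ and has the same midpoint as $\lay_h$. Define
\[
w_n(h)=\min_{k\in[n]}\sqrt{\frac nk}\;D_k(h),\qquad
\Phi_n(Q,t)=\E\log\Big(2+\frac{t}{w_n(H)}\Big).
\]
\end{definition}

For a symmetric density, $D_k(h)=L(2^{1-k}h)$. For one client, $w_1=L$, and $\E\log w_1(H)$ is the layered entropy of \citet{hl}. To read the general formula, note that the density of $w\Ub$ falls by a factor $2^{k}$ over a distance of order $w\sqrt{k/n}$, for $k\le n$. Thus $w_n(h)$ is roughly the largest step for which an Irwin--Hall bump of height $h$ fits under $g$.

\subsection{Construction}

The recursion of \citet{hlld} fills a layer with bumps whose whole support lies inside it. A bump then removes a fraction of order $n^{-1/2}$ of the mass, and its step is at most $L(h)$. We modify the recursion in two ways.

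\textbf{Step 1.} To treat an interval $I\subset\lay_h$, we draw the shift $B$ uniformly from $\frac34I$ and take a step proportional to $|I|\,w_n(h)/L(h)$. The resulting bump has a wide top and removes a constant fraction of the mass of $I$.

\textbf{Step 2.} The tails of this bump may leave $\lay_h$. We cut them into horizontal slices and charge each slice to a lower layer that contains it. Every layer keeps a reserve for this purpose. What remains after removing a slice is a pair of intervals, which go to the next stage. Shrinking the step by a factor $\sqrt m$ at stage $m$ keeps the reserves from running out. Appendix \ref{app:upper} gives the full construction.

\subsection{Theoretical Analysis}

\begin{theorem}[Complexity]\label{thm:upper}
Let $Q$ have a unimodal density and let $n\ge1$. There is a decomposition $(W,B)$ of $Q$, defined jointly with $H$, such that $\E\log^+(w_n(H)/W)\le7$. For every $t>0$, the homomorphic mechanism of Example \ref{ex:dither} therefore has cost at most
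\[
\E\log(2+t/W)\le\Phi_n(Q,t)+7.
\]
\end{theorem}

A general mechanism may use quantization cells that are not intervals, treat the clients unequally and decode nonlinearly. The next theorem shows that this saves a bounded number of bits at most.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $Q$ with a unimodal density, every $n\ge1$ and every $t>0$,
\[
\cost_n(Q,t)\ge\Phi_n(Q,t)-15.
\]
\end{theorem}

The two theorems also evaluate the relative mixture entropy. If $\E|\log L(H)|<\infty$, then
\[
-7\le h_{\mathrm M}(Q\Vert P)+\log(\sigma\sqrt{12n})-\E\log w_n(H)\le15.
\]
The left inequality follows from Theorem \ref{thm:upper}. For the right one, combine Theorem \ref{thm:lower} with \eqref{eq:dither}, subtract $\log t$, and let $t\to\infty$ using monotone convergence.

\section{GAUSSIAN SCALE MIXTURES}\label{sec:gauss}

For the most common noise laws the additive constants can be removed. We start with a second converse, which needs no unimodality.

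\begin{theorem}[Logarithmic moment bound]\label{thm:log}
If $Z\sim Q$ and $\E\big|\log|Z|\big|<\infty$, then for all $n$ and $t$,
\[
\cost_n(Q,t)\ge\Gamma_n(Q,t):=\log t-\E\log|Z|+\E\log|\Ub|.
\]
\end{theorem}

A decomposition with $B=0$ would attain this bound as $t\to\infty$. We show that the Gaussian has such a decomposition, apart from a remainder of superpolynomially small mass. The step takes finitely many values, chosen to match moments, and Theorem \ref{thm:upper} handles the remainder exactly.

\begin{theorem}[Sharp cost]\label{thm:gauss}
For every integer $K\ge1$ there is a constant $c_K$ with the following property. Let $Q$ be the law of $AG$, where $A>0$ is independent of $G$ and $\E|\log A|<\infty$. Then for all $n$ and $t$,
\[
0\le\cost_n(Q,t)-\Gamma_n(Q,t)\le\frac{c_K}{n^K}+\E\log\Big(1+\frac{\sqrt{48n}\,A}{t}\Big),
\]
and a homomorphic mechanism satisfies the upper bound. Moreover, with an absolute implied constant,
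\begin{equation}\label{eq:expansion}
\Gamma_n(Q,t)=\log\frac{t}{\sqrt{12n}}-\E\log A+\frac{\log e}{10n}+O(n^{-2}).
\end{equation}
\end{theorem}

The last term of the upper bound vanishes as $t\to\infty$. The Gaussian formula of the introduction is the case $A=\sigma$. Laplace noise of scale $b$ corresponds to an exponential $A^2$ of mean $2b^2$. Its high-resolution cost is therefore
\[
\log\frac{t}{b\sqrt{24n}}+\Big(\frac{\gamma_{\mathrm E}}2+\frac1{10n}\Big)\log e+O(n^{-2}),
\]
where $\gamma_{\mathrm E}$ is Euler's constant. The theorem also covers logistic, Student and Cauchy noise.

\section{COMPRESSION FOR PRIVACY}

To an observer who sees only $Y$, an AINQ mechanism is identical to adding noise of law $Q$ to the true mean, so it has the same differential privacy guarantee. Two noise laws designed for this purpose are the staircase law for pure privacy \citep{staircase} and the truncated Laplace law for approximate privacy \citep{truncated}. The staircase law with sensitivity $\Delta$, budget $\varepsilon$ and offset $\vartheta\in(0,1]$ has density proportional to $e^{-j\varepsilon}$ on $(j-1+\vartheta)\Delta\le|x|<(j+\vartheta)\Delta$, for $j\ge0$. Both densities have jumps, so Theorem 2 of \citet{hlld} does not apply to them.

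\begin{proposition}[Explicit costs]\label{prop:examples}
If $g$ is symmetric about $0$ and log-concave, then
\[
\cost_n(Q,t)=\log(2+t/w^\star)+O(1),\qquad w^\star=\min_{k\in[n]}\sqrt{n/k}\;L\big(2^{-k}g(0)\big).
\]
The same estimate holds for each law in Table \ref{tab:costs} with the listed value of $w^\star$. All implied constants are absolute.
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Noise & Density, up to normalization & Step $w^\star$\\
\midrule
Exponential power, $p\ge1$ & $e^{-|x/b|^p}$ & $b\,n^{\min(1/2,\,1/p)}$\\
Staircase, $\varepsilon\le1$ & see text & $\sqrt n\,\Delta/\varepsilon$\\
Truncated Laplace & $e^{-|x|/b}\,\one\{|x|<c\}$ & $\min(b\sqrt n,\,c)$\\
Uniform & $\one\{|x|<b\}$ & $b$\\
One-sided exponential & $e^{-x/b}\,\one\{x>0\}$ & $b$\\
\bottomrule
\end{tabular}
\caption{The optimal cost per client is $\log(2+t/w^\star)+O(1)$ bits.}\label{tab:costs}
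\end{table}

If only the variance of the error is prescribed, averaging over $n$ clients saves $\frac12\log n$ bits per client at high resolution. The table shows that for an exact law the saving depends on the tails. With truncated Laplace noise, for example, it stops growing once $n$ exceeds $(c/b)^2$.

\begin{remark}[Scope]
As in Theorems 1 and 2 of \citet{hlld}, the data are scalar. The mechanisms apply to vectors coordinate by coordinate, but our lower bounds do not cover joint vector quantization. The estimates are additive, so they do not give the order of a cost close to zero. We have not optimized the constants $7$ and $15$, and we do not analyze the time needed to sample $(W,B)$.
\end{remark}

\newpage
\appendix
\begin{center}\Large Appendix\end{center}

Appendix \ref{app:additional} collects properties of the effective width and the approximation of the Gaussian by scaled Irwin--Hall laws. Appendix \ref{app:proofs} proves the results of the main text.

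\section{Additional results on layers and Irwin--Hall mixtures}\label{app:additional}

\subsection{Properties of the effective width}

Fix $n$ and write $\kappa(h)=w_n(h)/L(h)$.

\begin{lemma}\label{lem:width}
Let $\lay_h$ be nonempty.
\begin{enumerate}
\item (Monotonicity) For $N\in[n]$, we have $L(h)\le w_N(h)\le w_n(h)\le\sqrt n\,L(h)$.
\item (Dilation) For $k\in[n]$, put $\theta_k=\max(1,\kappa(h)\sqrt{k/n})$. Then $\theta_k\le\sqrt k$, and $\theta_kI\subset\lay_{2^{1-k}h}$ for every open interval $I\subset\lay_h$.
\item (Change of level) For integers $j\ge0$, we have $\kappa(2^{-j}h)\le\sqrt{j+1}\,\kappa(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $D_k(h)$ is nondecreasing and starts at $L(h)$, which gives the outer inequalities in (1). For the middle one, $\sqrt{n/k}\,D_k$ is at least $\sqrt{N/k}\,D_k$ if $k\le N$, and at least $D_N$ if $N<k\le n$.

In (2), $\theta_k\le\sqrt k$ because $\kappa\le\sqrt n$. Dilation by a factor at least $1$ preserves inclusion of intervals, and $\theta_kL(h)\le D_k(h)$. Hence $\theta_kI\subset\theta_k\lay_h\subset\lay_{2^{1-k}h}$.

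For (3), let $h'=2^{-j}h$ and let $k$ attain the minimum in $w_n(h)$. If $k\le j$, then $\kappa(h)\ge\sqrt{n/k}\ge\kappa(h')/\sqrt{j+1}$. Suppose $k>j$. The midpoints of $\lay_h\subset\lay_{h'}$ differ by at most $(L(h')-L(h))/2$, and $D_{k-j}(h')$ and $D_k(h)$ are measured in the same layer. So
\[
D_{k-j}(h')\le D_k(h)+L(h')-L(h)\le D_k(h)\,L(h')/L(h).
\]
It follows that $\kappa(h')\le\sqrt{k/(k-j)}\,\kappa(h)\le\sqrt{j+1}\,\kappa(h)$.
\end{proof}

\subsection{Matching the Gaussian moments}

In the rest of Appendix \ref{app:additional}, fix an integer $r\ge2$. Constants may depend on $r$, and $n$ is large in terms of $r$. Let $T=\sqrt{12n}\,\Ub$ and $\shc z=(\sinh z)/z$. Then $\Psi(z):=\E e^{zT}=\shc(z\sqrt{3/n})^n$, and there are numerical coefficients $e_j$ such that
\begin{equation}\label{eq:cumulant}
\Psi(z)=\exp\Big(\frac{z^2}2-\frac{z^4}{20n}+\sum_{j\ge2}e_j\frac{z^{2j+2}}{n^j}\Big),\qquad|z|\le\sqrt n.
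\end{equation}
Let $\xi$ follow the Gauss--Hermite quadrature rule, that is, the law on $r$ distinct points whose moments up to order $2r-1$ are those of $G$. Quadrature is a standard way to build mixtures with given moments; see for instance \citet{wu}.

\begin{lemma}\label{lem:moments}
There are random variables $\xi_n$ on $r$ points, whose atoms and weights converge to those of $\xi$, such that $V=1+\sqrt{2/(5n)}\,\xi_n$ satisfies
\[
\E V^k\,\E T^{2k}=\E G^{2k},\qquad 0\le k\le2r-1.
\]
Moreover, $\E V=1$, $\E(V-1)^2=\frac2{5n}+O(n^{-2})$ and $\E(V-1)^3=O(n^{-2})$.
\end{lemma}

\begin{proof}
By \eqref{eq:cumulant}, the coefficient of $n^{-j}$ in $e^{-z^2/2}\Psi(z)$ is an even polynomial in $z$ with leading term $(-z^4/20)^j/j!$. Multiplying $e^{z^2/2}$ by $z^{2l}$ multiplies its coefficient of $z^{2k}$ by $2^lk(k-1)\cdots(k-l+1)$. Therefore
\[
\E T^{2k}/\E G^{2k}=\sum_{j\ge0}P_j(k)n^{-j},
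\]
where $P_j$ is a polynomial of degree $2j$ with leading coefficient $(-1/5)^j/j!$. For fixed $k$ the sum is finite.

For large $n$, the reciprocal has a convergent expansion $m_k=\sum_j\widetilde P_j(k)n^{-j}$. Here $\widetilde P_0=1$ and $\sum_{l=0}^jP_l\widetilde P_{j-l}=0$ for $j\ge1$. By induction, $\widetilde P_j$ has degree $2j$ and leading coefficient $5^{-j}/j!$.

The conditions $\E V^k=m_k$ for $k\le2r-1$ are equivalent to $\E(V-1)^l=d_l$ for $l\le 2r-1$, where $d_l=\sum_k\binom lk(-1)^{l-k}m_k$. This $l$-th difference annihilates polynomials of degree below $l$ and sends $k^l$ to $l!$. Hence
\[
d_{2j}=\frac{(2j)!}{j!}(5n)^{-j}+O(n^{-j-1}),\qquad d_{2j+1}=O(n^{-j-1}),
\]
with $d_0=1$ and $d_1=0$ exactly. The required moments $(5n/2)^{l/2}d_l$ of $\xi_n$ thus converge to $\E G^l=\E\xi^l$.

Consider the map from $r$ atoms and $r$ weights to the moments of orders $0,\dots,2r-1$. Its Jacobian at $\xi$ is a confluent Vandermonde determinant times the product of the weights, up to sign, so it is nonzero. The inverse function theorem gives $\xi_n$, with positive weights for large $n$.
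\end{proof}

\subsection{Domination by the Gaussian density}

\begin{lemma}\label{lem:domination}
Take $V$ from Lemma \ref{lem:moments}, independent of $T$. The density $p$ of $\sqrt V\,T$ satisfies $p(x)\le(1+Cn^{-r})\varphi(x)$ for all real $x$.
\end{lemma}

\begin{proof}
We may assume $1/2\le V\le2$ and $x\ge0$. Define an entire function $F_n$ by
\[
F_n\big(z^2/\sqrt{10n}\big)=e^{-z^2/2}\,\E\Psi(\sqrt V z).
\]
Fourier inversion gives $p(x)=\frac1{2\pi}\int\E\Psi(\sqrt V(x+\ii s))\,e^{-(x+\ii s)x}\,\diff s$, that is,
\begin{equation}\label{eq:inversion}
\frac{p(x)}{\varphi(x)}=\int\operatorname{Re}F_n\Big(\frac{(x+\ii s)^2}{\sqrt{10n}}\Big)\varphi(s)\,\diff s.
\end{equation}

\emph{Step 1: the limit of $F_n$.} By \eqref{eq:cumulant}, $F_n(y)=\E\exp(\xi_ny-V^2y^2/2+O(n^{-1/2}))$ uniformly on compact subsets of $\mathbb C$. So $F_n\to F$ locally uniformly, where $F(y)=e^{-y^2/2}\E e^{y\xi}$. By Lemma \ref{lem:moments}, $\Theta_n(y)=(F_n(y)-1)/y^{2r}$ is entire. By the maximum principle, it converges locally uniformly to $\Theta(y)=(F(y)-1)/y^{2r}$.

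The function $\Theta$ is negative on $\mathbb R$. To see this, let $\chi$ be the monic polynomial whose roots are the atoms of $\xi$. For real $y\ne0$, let $\Pi$ be the polynomial of degree at most $2r-1$ that agrees with $v\mapsto e^{yv}$ to first order at each atom. The interpolation remainder is $e^{yv}-\Pi(v)=y^{2r}e^{yv'}\chi(v)^2/(2r)!$ for some real $v'$. Thus $\E e^{y\xi}=\E\Pi(\xi)=\E\Pi(G)<\E e^{yG}$. At the origin, $(2r)!\,\Theta(0)=\E\xi^{2r}-\E G^{2r}=-\E\chi(G)^2<0$.

\emph{Step 2: decay in $s$.} For real $u,v$ we have $\sinh^2u\ge u^2(1+u^2/3)$ and $\sin^2v\le v^2/(1+v^2/3)$. Hence
\[
\frac{|\shc(u+\ii v)|^2}{\shc(u)^2}=\frac{u^2+u^2\sin^2v/\sinh^2u}{u^2+v^2}
\le\frac{u^2+3v^2/(3+u^2+v^2)}{u^2+v^2}=\Big(1+\frac{v^2}{3+u^2}\Big)^{-1}.
\]
Writing $y=x^2/\sqrt{10n}$ and using $V\ge1/2$, we obtain
\begin{equation}\label{eq:vertical}
\Big|F_n\Big(\frac{(x+\ii s)^2}{\sqrt{10n}}\Big)\Big|\,e^{-s^2/2}\le F_n(y)\Big(1+\frac{s^2}{2n+x^2}\Big)^{-n/2}.
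\end{equation}

\emph{Step 3: large $x$.} The product $\shc u=\prod_{j\ge1}(1+u^2/(\pi j)^2)$ gives $\ln\shc u\le u^2/6-c\min(u^4,u^2)$ for some $c>0$. Since the $\xi_n$ are uniformly bounded, $F_n(y)\le\exp(Cy-c'\min(y^2,\sqrt n\,y))$. So there is $y_0$ such that $F_n(y)\le e^{-y}$ for $y\ge y_0$ and large $n$. By Bernoulli's inequality, the last factor of \eqref{eq:vertical} has integral at most $\pi\sqrt{4+2x^2/n}\le\pi\sqrt{4+7y}$. After increasing $y_0$, \eqref{eq:inversion} gives $p(x)\le\varphi(x)$ whenever $y\ge y_0$.

\emph{Step 4: small $x$.} Let $y\le y_0$. Then $F_n(y)$ is bounded and $x^2\le n$ for large $n$. By \eqref{eq:vertical}, the range $|s|>n^{1/4}$ contributes $O(e^{-c\sqrt n})$ to \eqref{eq:inversion}.

For $|s|\le n^{1/4}$, the point $\zeta=(x+\ii s)^2/\sqrt{10n}$ lies in the disc $|\zeta|\le y_0+1$. By Step 1, there is a fixed $\eta\in(0,\pi/(16r)]$ such that, for large $n$, $|\arg(-\Theta_n)|\le\pi/4$ on the part of this disc where $|\arg\zeta|\le2\eta$. If $|s|\le\eta x$, then $\zeta$ lies in that part, and so
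\[
\operatorname{Re}F_n(\zeta)=1+\operatorname{Re}\big(\zeta^{2r}\Theta_n(\zeta)\big)\le1.
\]
If $|s|>\eta x$, then $|\zeta|\le Cs^2/\sqrt n$. Since $\Theta_n$ is uniformly bounded on the disc, $\operatorname{Re}F_n(\zeta)\le1+Cs^{4r}n^{-r}$. Integrating against $\varphi(s)$ completes the proof.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $q_m=16^{-m}$ for $m\ge1$ and $r_m=\frac34\,4^{-m}$ for $m\ge0$, so that $\sum_{m\ge0}r_m=1$. Identities between indicator functions are meant almost everywhere. All objects below are Borel functions of the levels and of the interval endpoints.

\emph{Step 1: bumps and slices.} Given a stage $m\ge1$, a level $h$ and a nonempty open interval $I\subset\lay_h$, define
\[
W(m,h,I)=\frac{\kappa(h)|I|}{\sqrt{32m}},\qquad
\phi(y)=\prob\big(y-W\Ub\in\tfrac34I\big),\qquad J_s=\{\phi>s\}\quad(0<s<1).
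\]
If $B$ is uniform on $\frac34I$, then $B+W\Ub$ has density $\phi/(\frac34|I|)$. Convolution preserves symmetric unimodality, so each \emph{slice} $J_s$ is an interval, possibly empty. Also $\phi=\int_0^1\one_{J_s}\diff s$.

Take $\theta_k$ from Lemma \ref{lem:width}. A point $y\notin\theta_kI$ is at distance at least $\theta_k|I|/8$ from $\frac34I$. The bound $\E e^{zU_i}\le e^{z^2/24}$ gives $\prob(\Ub\ge x)\le e^{-6nx^2}$ for $x\ge0$. Hence
\[
\phi(y)\le\exp\big(-3mn\theta_k^2/\kappa(h)^2\big)\le e^{-3mk}\le q_m^k.
\]
For $k=n$ we even have $\phi(y)=0$, because $\theta_n|I|/8>W/2$. Now let $j\ge0$ and $q_m^{j+1}\le s<q_m^j$. Then $J_s\subset\theta_kI$ with $k=\min(j+1,n)$, and Lemma \ref{lem:width}(2) gives
\begin{equation}\label{eq:slices}
J_s\subset\lay_{2^{-j}h},\qquad|J_s|\le\sqrt{j+1}\,|I|,\qquad J_s\subset I\ \text{ if }j=0.
\end{equation}
In particular,
\begin{equation}\label{eq:removed}
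\int_{q_m}^1|J_s|\,\diff s\ge\frac34|I|-\sum_{j\ge1}\sqrt{j+1}\,q_m^j\,|I|\ge\frac58|I|.
\end{equation}

\emph{Step 2: the recursion.} We define finite measures $\nu_m^h$ on the open subintervals of $\lay_h$. They list the weighted intervals to be treated at stage $m$. Start with $\nu_1^h=r_0\delta_{\lay_h}$, and set $\nu_m^h=0$ when $\lay_h$ is empty. Writing $\|\cdot\|$ for total mass, we will maintain
\begin{equation}\label{eq:count}
\|\nu_m^h\|\le2^{m-1}\sum_{l<m}r_l\le2^{m-1}.
\end{equation}
Given $\nu_m^h$ for all $h$, define for $j\ge0$
\[
\gamma_{m,j}^h(\diff I,\diff s)=2^j\,\nu_m^{2^jh}(\diff I)\,\one\{q_m^{j+1}\le s<q_m^j\}\,\diff s.
\]
Under this measure, $J$ denotes the slice $J_s$ of the triple $(m,2^jh,I)$. By \eqref{eq:slices}, $J\subset\lay_h$. These are the slices charged to level $h$, and $2^j$ is the Jacobian of the change of level. By \eqref{eq:count}, the slices from higher levels have total weight
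\begin{equation}\label{eq:reserve}
b_m(h):=\sum_{j\ge1}\|\gamma_{m,j}^h\|\le\sum_{j\ge1}2^{m-1}(2q_m)^j\le\tfrac87\,8^{-m}\le r_m.
\end{equation}
Let $\nu_{m+1}^h$ be the sum of four nonnegative measures:
\begin{enumerate}
\item[(a)] unit masses at the components of $I\setminus\overline J$, integrated against $\gamma_{m,0}^h$;
\item[(b)] $q_m\nu_m^h$;
\item[(c)] unit masses at the components of $\lay_h\setminus\overline J$, integrated against $\gamma_{m,j}^h$ and summed over $j\ge1$;
\item[(d)] $(r_m-b_m(h))\,\delta_{\lay_h}$.
\end{enumerate}
Each set in (a) and (c) has at most two components. Thus $\|\nu_{m+1}^h\|\le2\|\nu_m^h\|+2r_m$, which preserves \eqref{eq:count}. By construction,
\begin{equation}\label{eq:balance}
\int\one_I\,\diff\nu_m^h+r_m\one_{\lay_h}=\sum_{j\ge0}\int\one_J\,\diff\gamma_{m,j}^h+\int\one_I\,\diff\nu_{m+1}^h.
\end{equation}

\emph{Step 3: exactness.} Fix a nonempty layer and put $a_m=L(h)^{-1}\int|I|\,\diff\nu_m^h$. By \eqref{eq:removed}, parts (a) and (b) contribute at most $\frac38a_m$ to $a_{m+1}$. Parts (c) and (d) contribute at most $r_m$. Since $a_1=r_0$, we get $\sum_ma_m\le8/5$. In particular $a_m\to0$, and summing \eqref{eq:balance} gives
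\begin{equation}\label{eq:exhaust}
\one_{\lay_h}=\sum_{m\ge1}\sum_{j\ge0}\int\one_J\,\diff\gamma_{m,j}^h.
\end{equation}
The measures $(|J|/L(h))\,\gamma_{m,j}^h$ therefore form a probability law $\pi^h$ on tuples $(m,j,I,s)$.

Draw $H$, then $(m,j,I,s)\sim\pi^H$. Set $W=W(m,2^jH,I)$ and draw $B$ uniformly from $\frac34I$. With $h'=2^jH$, the tuple $(m,h',I,s)$ has law $|J_s|\,\diff s\,\nu_m^{h'}(\diff I)\,\diff h'$. Integrating out $s$ leaves $\frac34|I|\,\nu_m^{h'}(\diff I)\,\diff h'$. So the density of $B+W\Ub$ is
\[
\sum_m\iint\phi\;\diff\nu_m^{h'}\diff h'
=\sum_m\iiint\one_{J_s}\,\diff s\,\diff\nu_m^{h'}\diff h'
=\int\sum_{m,j}\int\one_J\,\diff\gamma_{m,j}^h\,\diff h
=\int\one_{\lay_h}\diff h=g,
\]
by \eqref{eq:exhaust}. Thus $(W,B)$ is a decomposition of $Q$.

\emph{Step 4: size of the step.} Condition on $H=h$. Lemma \ref{lem:width}(3) gives $\kappa(h)\le\sqrt{j+1}\,\kappa(2^jh)$. With \eqref{eq:slices}, this yields
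\[
\frac{w_n(h)}W\le\sqrt{32m}\,\Lambda,\qquad
\Lambda=\begin{cases}L(h)/|I|,&j=0,\\(j+1)L(h)/|J|,&j\ge1,\end{cases}
\]
where $\Lambda\ge1$. Summing \eqref{eq:balance} from stage $l$ onward shows that $\pi^h(m\ge l)=a_l+4^{-l}$. Hence $\E m\le\frac85+\frac13<2$, and $\E\log\sqrt{32m}\le3$ by Jensen's inequality.

Next we use $\log y\le0.6\,y$ for $y>0$. When $j=0$, it gives $\log\Lambda\le2(m-1)+0.6\cdot4^{1-m}\Lambda$. Since $|J|\le|I|$ in this case, \eqref{eq:count} implies
\[
\E[\log\Lambda;\,j=0]\le2+0.6\sum_{m\ge1}4^{1-m}2^{m-1}=3.2.
\]
When $j\ge1$, the termwise bound in \eqref{eq:reserve} gives
\[
\E[\log\Lambda;\,j\ge1]\le0.6\sum_{m\ge1}2^{m-1}\sum_{j\ge1}(j+1)(2q_m)^j\le0.6\sum_{m\ge1}2^{m-1}\cdot5q_m<0.3.
\]
The three contributions sum to less than $7$. The cost bound follows from $\log(2+t/W)\le\log(2+t/w)+\log^+(w/W)$ with $w=w_n(H)$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

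Fix an AINQ mechanism, and give it independent uniform inputs $X_i$. Let $\omega=(R,M_1,\dots,M_n)$. Given $\omega$, the output $Y$ is constant, and the $X_i$ are independent and uniform on the cells $\{x:\mathscr E_i(x,R)=M_i\}$. Let $\ell_i$ be the measure of the $i$-th cell, which is positive almost surely, and put $\bar\ell=(\prod_i\ell_i)^{1/n}\le t$. Given $R$, the observed messages have probability $\prod_i(\ell_i/t)$. Hence
\begin{equation}\label{eq:cells}
\text{cost}=\E\log(t/\bar\ell).
\end{equation}
The error $Z=Y-n^{-1}\sum_iX_i$ has law $Q$. Using fresh randomness, draw $H$ uniformly from $(0,g(Z))$. Then $H$ has density $L$ and $Z\in\lay_H$. We show that $\bar\ell$ is rarely much larger than $w_n(H)$.

\emph{Step 1: clients with large cells.} Given $\omega$, relabel the clients so that $\ell_1\ge\dots\ge\ell_n$. Since $\prod_i(i\ell_i)=n!\,\bar\ell^{\,n}\ge(n\bar\ell/e)^n$, there is a smallest $N\in[n]$ with $N\ell_N\ge n\bar\ell/e$. Put $\alpha=\ell_N/n$. By Lemma \ref{lem:width}(1),
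\begin{equation}\label{eq:xi}
\frac{\bar\ell}{w_n(H)}\le\frac{eN\alpha}{w_N(H)}=e\,\Xi,\qquad\Xi:=\max_{k\in[N]}\frac{\alpha\sqrt{Nk}}{D_k(H)}.
\end{equation}
We will prove that $\prob(\Xi>u^3)\le5/u$ for every $u\ge8$.

\emph{Step 2: reduction to fair bits.} We pair quantiles, as in the Bernoulli decomposition of \citet{aizenman}. For $i\le N$, the conditional quantile rank of $-X_i/n$ is uniform on $[0,1)$. Write it as $\tau_i+\beta_i/2$, with $\tau_i\in[0,1/2)$ and an independent fair bit $\beta_i$. The conditional density of $-X_i/n$ is at most $1/\alpha$, so its quantiles of ranks $\tau_i$ and $\tau_i+1/2$ differ by some $a_i\ge\alpha/2$.

Let $\mathcal G$ be generated by $\omega$, the $\tau_i$, and the inputs of the other clients. Given $\mathcal G$, the bits are independent and fair, and
\[
Z=z_0+\sum_{i\le N}a_i\beta_i,
\]
where $z_0$ and the $a_i$ are $\mathcal G$-measurable. Let $\mathcal S$ index the $\lceil N/2\rceil$ smallest $a_i$, and let $a=\max_{i\in\mathcal S}a_i$. At least $N/2$ of the $a_i$ are at least $a$.

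\emph{Step 3: the layer is rarely narrow.} The layers are nested, so those of width at most $x$ have as their union a deterministic open interval of length at most $x$. If $L(H)\le x$, then $Z$ lies in that interval. Given $\omega$, the density of $Z$ is at most $1/\alpha$. Therefore
\[
\mathcal B_1=\{L(H)\le\alpha/u\}\quad\text{satisfies}\quad\prob(\mathcal B_1)\le1/u.
\]
The theorem of \citet{erdos} states that, for $N'$ numbers that are all at least $a$, at most $\binom{N'}{\lfloor N'/2\rfloor}\le2^{N'}/\sqrt{N'}$ subsets have their sum in a given half-open interval of length $a$. So, given $\mathcal G$, such an interval contains $Z$ with probability at most $\sqrt{2/N}$. When $N\ge u^2$, at most $2\sqrt N/u$ such intervals cover an open interval of length $a\sqrt N/u$. Therefore
\[
\mathcal B_2=\{N\ge u^2,\ L(H)\le a\sqrt N/u\}\quad\text{satisfies}\quad\prob(\mathcal B_2)\le3/u.
\]

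Suppose that $\Xi>u^3$ and that neither event occurs. For some $k\le N$ we have $\alpha\sqrt{Nk}>u^3D_k(H)\ge u^3L(H)$. As $\alpha<uL(H)$, this forces $N>u^2$. Then $\alpha\sqrt N\le2a\sqrt N<2uL(H)$, which forces $k>u^4/4$. Hence, for some integer $k>u^4/4\ge1024$, the following event occurs:
\[
\mathcal E_k=\big\{N\ge k,\quad a\sqrt N<uL(H),\quad\alpha\sqrt{Nk}>48D_k(H)\big\}.
\]

\emph{Step 4: biasing the bits.} Fix such a $k$. On $\mathcal E_k$, a small bias in the bits will push $Z$ into the deterministic set
\[
\mathcal F=\bigcup_{j\in\mathbb Z}\big\{y\in(3u\sqrt k)\,\lay_{2^j}:\ g(y)\le2^{j+2-k}\big\}.
\]
This set has very small probability. Indeed $\sum_j2^{j-1}L(2^j)\le\int L=1$ and $u\le\sqrt k$, so
\[
Q(\mathcal F)\le24u\sqrt k\,2^{-k}\le24k\,2^{-k}.
\]

On $\{N\ge k\}$, put $\eta=\frac13\sqrt{k/N}$. Form $Z^+$ from $Z$ by overwriting each bit $\beta_i$, $i\in\mathcal S$, with $1$, independently with probability $\eta$. Form $Z^-$ likewise by overwriting with $0$. Given $\mathcal G$, the likelihood ratio of the new bits with respect to fair bits has second moment $(1+\eta^2)^{\#\mathcal S}\le e^{k/9}$. By the Cauchy--Schwarz inequality,
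\begin{equation}\label{eq:tilt}
\prob(N\ge k,\ Z^\pm\in\mathcal F)\le\sqrt{e^{k/9}Q(\mathcal F)}\le e^{-k/96}.
\end{equation}

For each sign, the number of changed bits is binomial given $\mathcal G$, with mean $\mu\in[\sqrt{Nk}/12,\sqrt{Nk}/6]$. By Chernoff's bounds, it lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}\le2e^{-k/96}$. Suppose that $\mathcal E_k$ occurs and that both counts lie in this range. Each changed bit moves the sum by an amount between $\alpha/2$ and $a$, so
\[
D_k(H)<\frac{\alpha\sqrt{Nk}}{48}\le\pm(Z^\pm-Z)\le\frac{a\sqrt{Nk}}3<u\sqrt k\,L(H).
\]
One endpoint of $\lay_{2^{1-k}H}$ is at distance $D_k(H)/2$ from the midpoint of $\lay_H$, and hence within $D_k(H)$ of $Z$. So one of the points $Z^\pm$ lies outside $\lay_{2^{1-k}H}$. Both points lie in $(3u\sqrt k)\,\lay_H$. Choosing $j$ with $2^j\le H<2^{j+1}$ shows that one of them lies in $\mathcal F$. With \eqref{eq:tilt}, this gives $\prob(\mathcal E_k)\le6e^{-k/96}$.

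\emph{Step 5: conclusion.} For $u\ge8$,
\[
\prob(\Xi>u^3)\le\frac4u+\sum_{k>u^4/4}6e^{-k/96}\le\frac4u+582\,e^{-u^4/384}\le\frac5u.
\]
Therefore $\E\log^+\Xi=3\int_0^\infty\prob(\Xi>2^{3x})\,\diff x\le9+\frac{15}8\log e<11.8$. Finally, $\bar\ell\le t$ and \eqref{eq:xi} give
\[
\log\Big(2+\frac t{w_n(H)}\Big)\le\log\frac t{\bar\ell}+\log(2+e\,\Xi)\le\log\frac t{\bar\ell}+\log(2+e)+\log^+\Xi.
\]
Taking expectations and using \eqref{eq:cells} proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:log}}

Keep $\omega$, $\ell_i$ and $Z$ from Appendix \ref{app:lower}. We use the following case of the rearrangement inequality of \citet{bll}. If the $X_i$ are independent and uniform on sets of measures $\ell_i$, then $\prob(|\sum_iX_i-y|\le x)\le\prob(|\sum_i\ell_iU_i|\le x)$ for all $x>0$ and all $y$. It gives
\begin{equation}\label{eq:rearrange}
\E\big[\log|Z|\bigm|\omega\big]\ge\Lambda(\ln\ell_1,\dots,\ln\ell_n),\qquad\Lambda(s):=\E\log\Big|\frac1n\sum_ie^{s_i}U_i\Big|.
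\end{equation}

The function $\Lambda$ is finite and symmetric, and we claim that it is convex. We lift the uniform variables to a sphere, a device familiar from Khintchine inequalities \citep{konig}. Let the vectors $\mathbf v_i$ be independent and uniform on the sphere of radius $1/2$ in $\mathbb R^3$. The first coordinate of $\mathbf v_i$ has the law of $U_i$. Let $\zeta_i\in\mathbb C$ consist of its first two coordinates. Since $\sum_ie^{s_i}\mathbf v_i$ is rotation invariant, $\Lambda(s)$ differs from $\E\log|\sum_ie^{s_i}\zeta_i|$ by a constant independent of $s$.

Ronkin's theorem \citep[see][]{passare} states that, for a nonzero polynomial $\Pi$, the average of $\log|\Pi(e^{s_1+\ii\theta_1},\dots,e^{s_n+\ii\theta_n})|$ over independent uniform angles is convex in $s$. Given their moduli, the $\zeta_i$ have independent uniform angles. Applying the theorem to $\Pi(z)=\sum_i|\zeta_i|z_i$ and averaging over the moduli proves the claim.

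A symmetric convex function does not increase when its arguments are all replaced by their mean. So the right side of \eqref{eq:rearrange} is at least $\log\bar\ell+\E\log|\Ub|$. Take expectations and use \eqref{eq:cells}.\qed

\subsection{Proof of Theorem \ref{thm:gauss}}

The lower bound is Theorem \ref{thm:log}. For the upper bound we first decompose $\mathcal N(0,1)$. Take $r=K+2$, let $n$ be large, and put $\delta=Cn^{-r}$ with $C\ge1$ as in Lemma \ref{lem:domination}. That lemma gives
\[
\varphi=(1-\delta)p+\delta\psi
\]
for a continuous probability density $\psi\le1/\delta$ that vanishes at infinity.

\emph{The main part.} The density $p$ has the decomposition $(\sqrt{12nV},0)$. Both $p$ and $\varphi$ have second moment $1$, and so does $\psi$. Jensen's inequality and the bound $\psi\le1/\delta$ give
\[
\log\delta-2\log e\le\int\psi(x)\log|x|\,\diff x\le0.
\]
Hence $\int p(x)\log|x|\,\diff x=\E\log|G|+O(n^{-r}\log n)$, that is,
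\begin{equation}\label{eq:logV}
\E\log\sqrt{12nV}=\E\log|G|-\E\log|\Ub|+O(n^{-r}\log n).
\end{equation}

\emph{The remainder.} The functions $\varphi$ and $(1-\delta)p\le\varphi$ are unimodal, so $\psi$ has total variation at most $4\varphi(0)/\delta\le2/\delta$. Draw a uniform point $(x,h)$ under the graph of $\psi$, and let $I$ be the component of $\{\psi>h\}$ that contains $x$. This writes $\psi$ as a mixture of uniform laws on intervals.

The mean of $1/|I|$ is the integral over $h$ of the number of components. This number is at most the number of solutions of $\psi=h$, whose integral is the total variation by Banach's indicatrix formula. Jensen's inequality then gives $\E\log|I|\ge\log\delta-1$. The uniform law on $I$ has $w_n=|I|$. Applying Theorem \ref{thm:upper} to it, we obtain a decomposition of $\psi$ with $\E\log W\ge\log\delta-8$.

\emph{The mixture.} Mix the two decompositions with weights $1-\delta$ and $\delta$. By \eqref{eq:logV}, the resulting decomposition $(W,B)$ of $\mathcal N(0,1)$ satisfies
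\[
\E\log W\ge\E\log|G|-\E\log|\Ub|-c_Kn^{-K}.
\]
For the finitely many remaining $n$, Theorem \ref{thm:upper} gives the same inequality after increasing $c_K$. In all cases $1=\E B^2+\E W^2/(12n)$, so $\E W\le\sqrt{12n}$.

With $A$ independent of $(W,B)$, the pair $(AW,AB)$ is a decomposition of $Q$, and
\[
\E\log\Big(2+\frac t{AW}\Big)=\log t-\E\log A-\E\log W+\E\log\Big(1+\frac{2AW}t\Big).
\]
Jensen's inequality in $W$ for the last term gives the stated upper bound.

Finally, $V-1=O(n^{-1/2})$ uniformly. Lemma \ref{lem:moments} and a Taylor expansion give $\E\ln V=-\frac1{5n}+O(n^{-2})$. Substituting into \eqref{eq:logV} with $r=3$ proves \eqref{eq:expansion}.\qed

\subsection{Proof of Proposition \ref{prop:examples}}

By Theorems \ref{thm:upper} and \ref{thm:lower}, it suffices to bound $\E|\log(w_n(H)/w^\star)|$ by an absolute constant.

Let $g$ be symmetric and log-concave. The function $\rho(s)=L(2^{-s}g(0))$ is positive, concave and nondecreasing on $(0,\infty)$. Thus $\rho(s)/\rho(s')$ lies between $1$ and $s/s'$. Write $H=2^{-\tau}g(0)$. Then $D_k(H)=\rho(\tau+k-1)$, and $(\tau+k-1)/k$ lies between $1$ and $\tau$. Hence $|\log(w_n(H)/w^\star)|\le|\log\tau|$. The density of $\tau$ is proportional to $2^{-s}\rho(s)/\rho(1)$, which lies between $2^{-s}\min(1,s)$ and $2^{-s}\max(1,s)$. This bounds $\E|\log\tau|$.

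For the exponential power, truncated Laplace and uniform laws, $\rho(k)$ equals $2b(k\ln2)^{1/p}$, $2\min(bk\ln2,c)$ and $2b$, respectively. Minimizing over $k$ gives the entries of the table up to absolute factors.

For the one-sided exponential law, all layers have left endpoint $0$. So $D_k=L$ and $w_n=L$, and $L(H)/b$ has the fixed density $se^{-s}$.

For the staircase law, put $b=\Delta/\varepsilon$. As $\varepsilon\le1$, the ratio $g(x)/g(0)$ is within a factor $e$ of $e^{-|x|/b}$. Hence $D_k\ge2b((k-1)\ln2-1)\ge b\sqrt k$ for $k\ge4$, and so
\[
\sqrt n\,\min(L/2,\,b)\le w_n\le\sqrt n\,L.
\]
Moreover $\E[b/L(H)]=b\,g(0)\le e/2$ and $\E[L(H)/b]=4\E|Z|/b\le4e^2$. These two bounds control $\E|\log(L(H)/b)|$.\qed

\end{document}
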